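\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Weight Normalization Does Not Learn the Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight normalization writes a weight vector as a scale times a direction and runs gradient descent on both. When the scale is frozen, the method lowers its own effective learning rate. This observation led to WNGrad, which reduces the squared gradient norm of any smooth loss to $O(1/T)$ without knowing the Lipschitz constant. We show that no such guarantee holds for weight normalization itself, and we find the rates that do hold. For arbitrarily small constant learning rates, we give an explicit smooth loss in two variables on which plain gradient descent converges linearly, while weight normalization diverges geometrically from an open set of initializations. We then allow arbitrary learning rate schedules, chosen with knowledge of the Lipschitz constant. The best worst-case rate is $\Theta(1/\log T)$ if the schedule knows neither the horizon nor the initial loss gap, and $\Theta(1/\sqrt T)$ if it knows both. The lower bounds use exact gradients and no weight decay. The cause of failure is that the trained scale can raise the effective learning rate faster than the growing weight norm lowers it.
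\end{abstract}

\section{Introduction}

Let $f:\mathbb R^d\to\mathbb R$ be a loss function with infimum $f^*>-\infty$ and $L$-Lipschitz gradient, written $f\in C_L^1$. Gradient descent, $x_{k+1}=x_k-\eta_k\nabla f(x_k)$, is well understood on this class. If $f(x_1)-f^*\le\Delta$, the learning rate $1/L$ gives
\[
\min_{k\le T}\|\nabla f(x_k)\|^2\le 2L\Delta/T .
\]
The user needs neither $\Delta$ nor $T$. If $L$ is also unknown, any schedule with $\eta_k\to0$ and $\sum_k\eta_k=\infty$ still finds arbitrarily small gradients. Normalizing reparametrizations are widely believed to make the choice of learning rate easier still. We ask whether this is true on $C_L^1$.

\subsection{Adaptive Learning Rate Rules}

\citet{wngrad} introduced WNGrad, whose batch version is
\begin{equation}\label{eq:wngrad}
x_{k+1}=x_k-\frac{1}{b_k}\nabla f(x_k),\qquad
b_{k+1}=b_k+\frac{\|\nabla f(x_{k+1})\|^2}{b_k}.
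\end{equation}
Their Theorem 2.3 gives the rate $O(1/T)$ for every $f\in C_L^1$ that is bounded below and every $b_1\ge\|\nabla f(x_1)\|$. \citet{adagradnorm} proved the same rate for AdaGrad-Norm. The rule \eqref{eq:wngrad} was abstracted from weight normalization, and its analysis was offered as a first step toward explaining the robustness of that method and of batch normalization \citep{bn}. The natural improvement would be the same theorem for weight normalization itself.

\subsection{Weight Normalization}

Weight normalization \citep{wn} sets $x=rv/\|v\|$ and takes gradient steps in the scalar $r$ and the vector $v$. Write
\[
u_k=\frac{v_k}{\|v_k\|},\qquad x_k=r_ku_k,\qquad \beta_k=\|v_k\|^2,\qquad
\nabla f(x_k)=\rho_ku_k+\tau_k,\quad \tau_k\perp u_k .
\]
Thus $\rho_k$ and $\tau_k$ are the radial and tangential parts of the gradient. The update is
\begin{equation}\label{eq:wn}
r_{k+1}=r_k-\eta_k\rho_k,\qquad
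v_{k+1}=v_k-\gamma_k\frac{r_k}{\|v_k\|}\tau_k .
\end{equation}
As in \citet{wngrad}, we take $\gamma_k=\eta_k$ unless we say otherwise. The effective learning rate for the direction is $\gamma_kr_k^2/\beta_k$, and its denominator never decreases. WNGrad comes from freezing $r_k=1$, so that only the denominator moves.

The most general positive result is due to \citet{all}. They prove an $O(1/T)$ rate for the squared gradient norm, for any constant learning rate on the directions and a tuned one on the other parameters. They assume that second derivatives in the directions are bounded uniformly over the other parameters. For $f(ru)$ these derivatives can grow like $r^2$. The authors point out this difficulty and suggest projection or weight decay to keep the scale bounded. For least squares no such device is needed: \citet{cls} prove that batch-normalized gradient descent converges for every direction learning rate and every scale learning rate in $(0,1]$. Further guarantees rely on particular models \citep{kohler,wu2020,cisneros}.

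On the negative side, normalized training can fail to converge when weight decay shrinks $\|v_k\|$ \citep{explr,intrinsic}. There is no weight decay in \eqref{eq:wn}. Closer to our mechanism, \citet{gao} study delayed loss spikes in batch-normalized linear models with a trained scale. \citet{patel} show that gradient descent with diminishing steps can diverge when the gradient is only locally Lipschitz. In our setting the loss is globally smooth, and any failure has to be produced by the reparametrization. To our knowledge, the worst-case rate of \eqref{eq:wn} on $C_L^1$ has not been determined before.

\subsection{Our contributions}

We show that the WNGrad theorem cannot be extended to weight normalization, whatever the schedule.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Learning rate may depend on & Worst-case behavior\\
\midrule
Gradient descent & $L$ & $O(1/T)$\\
WNGrad & observed gradients & $O(1/T)$\\
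Weight normalization, constant rate & $L,\Delta$ & diverges (Theorems \ref{thm:spiral}, \ref{thm:separate})\\
Weight normalization, best schedule & $L$ & $\Theta(1/\log T)$ (Theorem \ref{thm:anytime})\\
Weight normalization, best schedule & $L,\Delta,T$ & $\Theta(1/\sqrt T)$ (Theorem \ref{thm:horizon})\\
\bottomrule
\end{tabular}
\end{center}

A schedule is any sequence of positive numbers, so warmup, cycles and occasional very long steps are all covered. The lower bounds hold in two dimensions. The $1/\log T$ lower bound holds along an infinite sequence of horizons. Section \ref{sec:separate} shows that a separately tuned constant learning rate for the direction does not improve on $1/\sqrt T$ in high dimension. In particular, the uniform smoothness assumption of \citet{all} cannot be replaced by smoothness of the underlying loss.

The mechanism has two parts. The scale moves outward and downhill, which raises the effective learning rate of the direction. The direction then overshoots and lands at a higher loss, from which the scale can move outward again. Each overshoot increases $\beta_k$, but by too little to end the cycle.

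\section{Weight Normalization with a Constant Learning Rate}

For comparison we record the classical estimate \citep{nesterov}.

\begin{lemma}\label{lem:classical}
If $f\in C_L^1$, then $f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2$. Hence a gradient step with learning rate $\eta<2/L$ lowers $f$ by at least $\eta(1-L\eta/2)\|\nabla f(x)\|^2$, and $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$.
\end{lemma}

\begin{remark}\label{rem:scale}
\textbf{Scale invariance.} The substitution
\[
\tilde f(x)=\frac{f(\nu x)}{L\nu^2},\qquad (\tilde r,\tilde v)=\frac{(r,v)}{\nu},\qquad (\tilde\eta_k,\tilde\gamma_k)=L(\eta_k,\gamma_k)
\]
preserves \eqref{eq:wn}. We therefore take $L=1$ throughout, and $\|v_1\|=1$ from Section \ref{sec:schedules} on. Taking $\gamma_k=\lambda\eta_k$ is equivalent to dividing $v_1$ by $\sqrt\lambda$, so a fixed ratio between the two learning rates is also covered.
\end{remark}

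In the plane, write $u_k=(\cos\phi_k,\sin\phi_k)$ and express $f$ in polar coordinates $(r,\phi)$. While $r_k>0$, the update \eqref{eq:wn} reads
\begin{equation}\label{eq:polar}
r_{k+1}=r_k-\eta_k\partial_rf,\qquad
\phi_{k+1}=\phi_k+\theta_k,\qquad
\beta_{k+1}=\frac{\beta_k}{\cos^2\theta_k},\qquad
\theta_k=\arctan\frac{-\gamma_k\partial_\phi f}{\beta_k}.
\end{equation}
In the orthonormal polar frame, the Hessian has radial, mixed and tangential entries
\begin{equation}\label{eq:hessian}
\partial_r^2f,\qquad \partial_r(r^{-1}\partial_\phi f),\qquad r^{-2}\partial_\phi^2f+r^{-1}\partial_rf .
\end{equation}

Our first example is a round quadratic bowl with a shallow spiral ripple.

\begin{theorem}[Divergence from an open set]\label{thm:spiral}
For an integer $m\ge1400$, define $f_m:\mathbb R^2\to\mathbb R$ by $f_m(0)=0$ and
\[
f_m=\frac{r^2}{3m^2}\Big(0.49\,m-\sin\big(m(\phi+\log r)\big)\Big).
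\]
Then $f_m\in C_1^1$, $f_m(x)>0$ for $x\ne0$, and $\|\nabla f_m\|^2\ge f_m/(4m)$. For every constant learning rate $\eta\in[4200/m,\,3]$, there is a nonempty open set of initializations $(r_1,v_1)$ from which weight normalization makes $f_m(x_k)$ and $\|\nabla f_m(x_k)\|$ grow geometrically.
\end{theorem}

The origin is the only critical point of $f_m$. By Lemma \ref{lem:classical}, plain gradient descent converges to it linearly from every starting point, for every $\eta\in(0,2)$. Weight normalization diverges with positive probability under any random initialization of full support. Since $m$ is arbitrary, this happens at arbitrarily small learning rates.

\medskip\noindent{\bf Proof of Theorem \ref{thm:spiral}:}
Put $\sigma=m(\phi+\log r)$ and $q(\sigma)=\cos\sigma-0.98+\frac2m\sin\sigma$, so that $|q|\le2$. Then
\[
\partial_rf_m=-\frac{r}{3m}\,q(\sigma),\qquad \partial_\phi f_m=-\frac{r^2}{3m}\cos\sigma .
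\]
By \eqref{eq:hessian}, every entry of $3\nabla^2f_m$ in the polar frame is within $4/m$ of $\sin\sigma$. Thus $\|\nabla^2f_m\|\le(2+8/m)/3<1$ away from the origin. The gradient is continuous at the origin, so $f_m\in C_1^1$. Let $D=\cos\sigma-q(\sigma)\ge0.97$. Then $f_m=r^2D/(6m)$ and
\[
\|\nabla f_m\|^2=\frac{r^2(q^2+\cos^2\sigma)}{9m^2}\ge\frac{r^2D^2}{18m^2}\ge\frac{f_m}{4m}.
\]

Set $h=\eta/3\in[1400/m,1]$ and $a=hr^2/\beta$. One step of \eqref{eq:polar} multiplies $r$ by $1+hq(\sigma)/m>0$. The pair $(\sigma\bmod2\pi,\ \log a)$ evolves autonomously:
\begin{equation}\label{eq:reduced}
\begin{aligned}
\sigma'&=\sigma+m\theta+m\log\big(1+hq(\sigma)/m\big),\\
\log a'&=\log a+2\log\big(1+hq(\sigma)/m\big)+2\log\cos\theta,
\end{aligned}
\qquad\quad \tan\theta=\frac am\cos\sigma .
\end{equation}

We first find a fixed point. Let $\theta_*\in(0,2\pi/m)$ solve $m(\theta_*-\log\cos\theta_*)=2\pi$. Since $\sec\theta_*-1\le0.51\,\theta_*^2$,
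\[
0<\frac mh(\sec\theta_*-1)\le\frac{0.51\cdot4\pi^2}{1400}<0.015 .
\]
Also $q(0.1)>0.015$ and $q(0.25)<0$. Hence some $\sigma_*\in(0.1,0.25)$ satisfies $1+hq(\sigma_*)/m=\sec\theta_*$. With $a_*=m\tan\theta_*/\cos\sigma_*$, the map \eqref{eq:reduced} sends $(\sigma_*,a_*)$ to $(\sigma_*+2\pi,a_*)$.

Next we check that this point is attracting. Put
\[
A=m\sin\theta_*\cos\theta_*\in(0,2\pi),\quad t=\tan\sigma_*\in(0,0.256),\quad B=-hq'(\sigma_*)\cos\theta_*\in(0,0.25).
\]
At the fixed point $m\,d\theta=A\,(d\log a-t\,d\sigma)$. So the Jacobian of \eqref{eq:reduced} there is $I-W$, where
\[
W=\begin{pmatrix}At+B&-A\\ 2B/m-2t\sin^2\theta_*&2\sin^2\theta_*\end{pmatrix},
\qquad \det W=2B\Big(\sin^2\theta_*+\frac Am\Big).
\]
We have $0<\det W<B<\operatorname{tr}W<1.9$. The characteristic polynomial $p$ of $I-W$ therefore satisfies
\[
p(1)=\det W>0,\qquad p(-1)=4-2\operatorname{tr}W+\det W>0,\qquad p(0)=1-\operatorname{tr}W+\det W<1 .
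\]
These inequalities place both roots in the open unit disk, so the fixed point attracts an open neighborhood. The initializations with $r_1>0$ that map into this neighborhood form a nonempty open set. From each of them $r_{k+1}/r_k\to\sec\theta_*>1$, and the lower bounds on $f_m$ and $\|\nabla f_m\|$ finish the proof. \hfill$\square$

\begin{remark}
The effective learning rate in this example does stabilize, as it does for WNGrad, but its limit is $3a_*\approx19$. A small weight decay on the scale does not rule the example out, since $f_m-\frac\lambda2r^2$ is still nonnegative and in $C_1^1$ for $0\le\lambda\le1/(4m)$.
\end{remark}

\section{Weight Normalization with a Learning Rate Schedule}\label{sec:schedules}

We now let $\eta_1,\eta_2,\dots$ be arbitrary positive numbers. Fix $d\ge2$ and any initialization $(r_1,v_1)$ with $\|v_1\|=1$. For $\Delta>0$, let
\[
\mathcal F_\Delta=\{f\in C_1^1: f(x_1)-f^*\le\Delta\},\qquad S_T=\sum_{k<T}\min\{\eta_k,1\}.
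\]
Following \citet{all}, we measure progress by the squared gradient norm of the reparametrized loss at $(r_k,u_k)$,
\[
G_k=\rho_k^2+r_k^2\|\tau_k\|^2 .
\]
Upper bounds need such a measure, because \eqref{eq:wn} is stationary when $r=0$ and $v\perp\nabla f(0)$. The lower bounds in this section are on $\rho_k^2$ and make no use of that degeneracy. They apply to $G_k$, to $\|\nabla f(x_k)\|^2$, and to the squared gradient norm in $(r,v)$.

\begin{theorem}[Unknown horizon and loss gap]\label{thm:anytime}
There is an absolute constant $C_0$ such that every schedule falls into one of two cases.
\begin{itemize}
\item[]\textbf{Case 1}\quad $S_T\ge C_0\log T$ for all large $T$. Then there is a nonnegative, infinitely differentiable $f\in C_1^1$ on which $f(x_k)\to\infty$ and $|\rho_k|\to\infty$.
\item[]\textbf{Case 2}\quad $S_T<C_0\log T$ for infinitely many $T$. For each such $T$ and each $\Delta$, some $f\in\mathcal F_\Delta$ has
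\[
\min_{k\le T}\rho_k^2\ge\frac{\Delta}{1+4C_0\log T}.
\]
Moreover, a single $f\in\mathcal F_9$ has $\min_{k\le T}\rho_k^2\ge(1+C_0\log T)^{-2}$ for all such $T$.
\end{itemize}
Conversely, the schedule $\eta_k=1/(4k)$ gives $\min_{k\le T}G_k\le C/\log T$ for all $\Delta$, all $f\in\mathcal F_\Delta$ and all $T\ge2$, where $C$ depends only on $\Delta$ and $r_1$.
\end{theorem}

So no schedule has a polynomial rate, even if the constant and the exponent may depend on the loss. Every schedule $ck^{-p}$ with $0\le p<1$ is in Case 1, however small $c$ is. For $p>1/2$ these schedules satisfy the Robbins--Monro conditions. After undoing the normalization $L=1$, the schedule $c/k$ is in Case 1 as soon as $cL>C_0$.

Knowing the horizon and the loss gap helps, but does not recover the rate of gradient descent.

\begin{theorem}[Known horizon and loss gap]\label{thm:horizon}
There is an absolute constant $c>0$ with the following property. Let $T\ge2(1+2r_1^2+2\Delta)^2/\Delta$. For every schedule, some $f\in\mathcal F_\Delta$ has
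\[
\min_{k\le T}\rho_k^2\ge c\,\frac{\Delta^{3/2}}{\sqrt T}.
\]
Conversely, the constant learning rate $\eta=(32\Delta T)^{-1/2}$ gives $\min_{k\le T}G_k\le23\,\Delta^{3/2}/\sqrt T$ for every $f\in\mathcal F_\Delta$.
\end{theorem}

In the original units, and for small $\epsilon$, fully tuned weight normalization needs
\[
\Omega\!\left(\frac{L\Delta^3}{\|v_1\|^2\,\epsilon^2}\right)
\]
iterations to reach $\|\nabla f(x_k)\|^2\le\epsilon$. WNGrad needs $O(1/\epsilon)$ without knowing $L$, $\Delta$ or $\epsilon$.

Both theorems follow from three lemmas, which are proved in Appendix \ref{app:lemmas}. The first is the main construction. It places a chain of ridges at geometrically growing distances from the origin. The iterate slides outward along the crest of one ridge, and a single unstable step then throws it onto the next, higher one.

\begin{lemma}[Ridges]\label{lem:ridges}
There is an absolute constant $K\ge1$ with the following property. Let $0<\alpha\le1/2$, let $R>0$ with $R\ge|r_1|$, and put $\Pi_k=\prod_{i<k}(1+\alpha^2\eta_i/K)$. Suppose that either
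\begin{enumerate}
\item[(i)] $\gamma_k=\eta_k$ and $R^2\Pi_k\ge12\alpha^2k$ for all $k$, or
\item[(ii)] $\sum_k\eta_k=\infty$ and $\gamma_kR^2\Pi_k\ge8K$ for all $k$.
\end{enumerate}
Then there is a nonnegative, infinitely differentiable $f\in\mathcal F_{\alpha^2R^2}$ for which $f(x_k)\to\infty$ and
\[
|\rho_k|\ge\alpha^2R\,\Pi_k/K\qquad\text{for all }k .
\]
\end{lemma}

The second lemma handles schedules that are too small for the ridges. It is a one-dimensional interpolation in the manner of \citet{cgt}.

\begin{lemma}\label{lem:line}
Let $T\le\infty$, and let $(g_k)_{k\le T}$ be positive numbers with $0\le g_k-g_{k+1}\le\eta_kg_k$ for $k<T$. Then some $f\in C_1^1$ has $\rho_k=-g_k$ for all $k\le T$, and
\[
f(x_1)-f^*\le g_1^2+4\sum_{k<T}\min\{\eta_k,1\}\,g_k^2 .
\]
\end{lemma}

The third is a descent lemma for weight normalization. Let $w_k=|r_k|\|\tau_k\|/\sqrt{\beta_k}$ be the norm of the gradient in $v$, so that
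\begin{equation}\label{eq:w}
\beta_{k+1}=\beta_k+\eta_k^2w_k^2,\qquad G_k\le\beta_k(\rho_k^2+w_k^2).
\end{equation}

\begin{lemma}\label{lem:descent}
If $f\in C_1^1$ and $\eta_k\big(1+r_k^2+\|\nabla f(x_k)\|^2\big)\le\frac14$, then
\[
f(x_{k+1})\le f(x_k)-\frac{\eta_k}{2}(\rho_k^2+w_k^2).
\]
\end{lemma}

\section{Weight Normalization with Separate Learning Rates}\label{sec:separate}

\citet{all} and \citet{cls} give the direction its own constant learning rate $\gamma$. One might hope to restore the rate $O(1/T)$ by tuning $\gamma$ to the horizon and choosing the schedule of the scale with care. This also fails.

\begin{theorem}\label{thm:separate}
Fix $\Delta>0$ and $r_1\ne0$. Let $\gamma_k=\gamma>0$, and let $(\eta_k)$ be any schedule.
\begin{enumerate}
\item[(a)] If $\sum_k\eta_k=\infty$, then some $f\in\mathcal F_\Delta$ has $f(x_k)\to\infty$ and $|\rho_k|\to\infty$.
\item[(b)] If $d\ge48\sqrt T+2$, then for some $f\in\mathcal F_\Delta$ both $G_k$ and $\|\nabla f(x_k)\|^2$ are at least $c/\sqrt T$ for all $k\le T$. Here $c>0$ depends only on $\Delta$ and $r_1$.
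\end{enumerate}
\end{theorem}

If $\sum_k\eta_k<\infty$, Lemma \ref{lem:line} with constant $g_k$ keeps the gradient away from zero, since its proof does not involve $\gamma_k$. So with a constant learning rate on the direction, no schedule for the scale converges on all of $\mathcal F_\Delta$. Theorem \ref{thm:separate} is proved in Appendix \ref{app:separate}.

\section{Conclusion}

WNGrad was obtained from weight normalization by freezing the scale, and its guarantee depends on that step. With the scale trained, constant learning rates can diverge. The best schedule that knows only $L$ has a logarithmic rate, and the best fully tuned schedule needs $\Theta(1/\epsilon^2)$ iterations where WNGrad needs $O(1/\epsilon)$. Batch normalization of a linear unit with whitened inputs is the same reparametrization, so the results apply to it as well.

These are worst-case statements about nonconvex losses on which the scale becomes large. They do not describe typical networks. We have not treated convex losses, or learning rates that react to the observed scale.

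\appendix
\section{Appendix}

\subsection{Proof ingredients}\label{app:lemmas}

Fix an infinitely differentiable step function $\psi$ with
\[
\psi=0\ \text{on }(-\infty,\tfrac12],\qquad \psi=1\ \text{on }[1,\infty),\qquad 0\le\psi'\le4 .
\]
The update \eqref{eq:wn} commutes with rotations and with $(r,v)\mapsto(-r,-v)$. We may therefore assume that $r_1\ge0$ and that $v_1$ is a coordinate vector. A loss built on a subspace containing $v_1$ extends to $\mathbb R^d$ by ignoring the other coordinates, and the iterates do not change.

\subsubsection{Proof of Lemma \ref{lem:ridges}}

We work in the plane with $\phi_1=0$, and write $y=r+R$.

\paragraph{Step 1: a family of losses.}
Take any radii with $M_0\ge8R$ and $M_{j+1}\ge2M_j$, and any offsets $\zeta_j\in[0,\alpha/4]$. Let $E_M(y)=\frac{\alpha^2}{2}(300M^2-y^2)$. With $\xi=\phi-j\alpha$ reduced to $(-\pi,\pi]$, the $j$th ridge is
\[
F_j=\psi\Big(\frac y{M_j}\Big)\Big(1-\psi\Big(\frac y{16M_j}\Big)\Big)\Big(1-\psi\Big(\frac{2|\xi|}\alpha\Big)\Big)
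\Big[E_{M_j}(y)-\tfrac12M_j^2(\xi+\zeta_j)^2\Big].
\]
It is smooth, nonnegative and supported in $\{M_j/2\le y\le16M_j,\ |\xi|\le\alpha/2\}$. These sets have disjoint interiors: the angle separates indices that differ by at most $5$, and the radius separates the others. We can write $F_j=\alpha^2M_j^2H_j(y/M_j,\xi/\alpha)$, where the derivatives of $H_j$ up to order two are bounded by an absolute constant. Since $r\ge M_j/4$ on the support, \eqref{eq:hessian} bounds $\|\nabla^2F_j\|$ by an absolute constant.

A ramp leads to the first ridge. Put $N=\min\{M_0,16R\}$ and
\[
P=\Big(1-\psi\Big(\frac yN\Big)\Big)E_N(\ell+R),\qquad
\ell(x)=x^{(1)}+\psi(r/R)\,(r-x^{(1)}),
\]
where $x^{(1)}$ is the first coordinate. The function $\ell$ is smooth, $|\ell|\le r$, and $\ell=r$ for $r\ge R$. On the ray $\phi=0$, including the origin, $\ell=r$ and $\nabla\ell=e_1$. Thus $P\ge0$. Also $P(x)=\alpha^2R^2\tilde P(x/R)$, where $\tilde P$ is smooth, has compact support, and depends smoothly on the single parameter $N/R\in[8,16]$. So $\|\nabla^2P\|$ is bounded by an absolute constant as well.

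The locally finite sum $F=P+\sum_jF_j$ is smooth and nonnegative, and $F(x_1)=P(x_1)\le150\,\alpha^2(16R)^2$. Choose an absolute constant $K\ge150\cdot16^2$ that bounds $\|\nabla^2F\|$ for the whole family. Then $f=F/K\in\mathcal F_{\alpha^2R^2}$. It remains to choose the radii and offsets.

\paragraph{Step 2: the radii.}
Let $Y_k=(r_1+R)\Pi_k$. Under either hypothesis $Y_k$ increases to infinity. Let $k_0$ be the first index with $Y_k\ge8R$. Given $k_j$, put
\[
M_j=Y_{k_j},\qquad I_j=\{k:\ Y_k\le4M_j,\ Y_{k+1}\ge2M_j\}.
\]
The set $I_j$ is a nonempty finite interval of integers, all at least $k_j$. Let $n_j$ maximize $\eta_k$ over $I_j$, and set $k_{j+1}=n_j+1$. Then $M_{j+1}\ge2M_j$. We claim that
\begin{equation}\label{eq:kick}
\frac{\gamma_{n_j}M_j^2}{K\,2^{j+1}}\ge8 .
\end{equation}
For $k\in I_j$ we have both $M_j\ge2^{j+3}R$ and $M_j\ge R\Pi_k/4$, so $M_j^2/2^{j+1}\ge R^2\Pi_k$. Under (ii), the choice $k=n_j$ proves the claim.

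Under (i), let $m=\max I_j$. Since $Y_{m+1}>4M_j$ and $Y_{\min I_j}<2M_j$,
\[
2<\prod_{k\in I_j}(1+\alpha^2\eta_k/K)\le\exp(m\alpha^2\eta_{n_j}/K).
\]
Taking $k=m$, the left side of \eqref{eq:kick} is at least $R^2\Pi_m\log2/(\alpha^2m)\ge12\log2>8$.

\paragraph{Step 3: the offsets.}
Stage $0$ consists of the indices $1\le k\le n_0$. Stage $j\ge1$ consists of $k_j\le k\le n_j$. We define a trajectory stage by stage so that, at the first index of stage $j$,
\begin{equation}\label{eq:invariant}
\phi_k=j\alpha,\qquad \beta_k\le2^j,\qquad Y_k\le y_k\le2Y_k .
\end{equation}
This holds for $j=0$. In stage $j$, for a trial offset $\zeta\ge0$, apply the recursion \eqref{eq:polar} to the model
\begin{equation}\label{eq:model}
\frac1K\Big[E_{M_j}(y)-\tfrac12M_j^2\,\psi(y/M_j)(\xi+\zeta)^2\Big],
\end{equation}
treating $\xi=\phi-j\alpha$ as a real variable. Explicitly, $\xi_{k+1}=\xi_k+\theta_k$, $\beta_{k+1}=\beta_k/\cos^2\theta_k$, and
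\begin{align}
y_{k+1}&=\Big(1+\frac{\alpha^2\eta_k}K\Big)y_k+\frac{\eta_kM_j}{2K}\,\psi'(y_k/M_j)(\xi_k+\zeta)^2,\label{eq:y}\\
\tan\theta_k&=\frac{\gamma_kM_j^2}{K\beta_k}\,\psi(y_k/M_j)(\xi_k+\zeta).\label{eq:theta}
\end{align}
For every $\zeta\ge0$, the angles $\theta_k$ are nonnegative, $y_k$ increases, and $y_k\ge Y_k$. In particular $\psi(y_n/M_j)=1$ for $n=n_j$.

Suppose that $\xi_{n+1}\le\alpha$. The angles of the stage then sum to at most $\alpha$. Since $\cos s\cos t\ge\cos(s+t)$ for $s,t\in[0,\pi/2]$, we get $\beta_n\le\beta_{n+1}\le2^j/\cos^2\alpha\le2^{j+1}$. Now \eqref{eq:kick} and \eqref{eq:theta} give
\begin{equation}\label{eq:crest}
\xi_n+\zeta\le\tfrac18\tan\theta_n\le\tfrac18\tan\alpha\le\alpha/4 .
\end{equation}
Consequently $\xi_{n+1}>\alpha$ when $\zeta=\alpha$. When $\zeta=0$ we have $\xi_{n+1}=0$. By continuity some $\zeta_j$ gives $\xi_{n+1}=\alpha$, and we fix this choice. By \eqref{eq:crest}, $\xi_k+\zeta_j\le\alpha/4$ throughout the stage. So $\zeta_j\in[0,\alpha/4]$, and the first two parts of \eqref{eq:invariant} pass to stage $j+1$.

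For the third part, note that the last term of \eqref{eq:y} vanishes unless $M_j/2<y_k<M_j$. This requires $j=0$ and $k'\le k<k_0$, where $k'$ is the first index with $y_k>M_0/2$. We have $y_{k'}=Y_{k'}$. For $k'\le k<k_0$ the last term is at most
\[
\frac{\eta_kM_0}{2K}\cdot4\cdot\frac{\alpha^2}{16}\le\frac{\alpha^2\eta_k}{K}\,y_k ,
\]
so the ratio $y_k/Y_k$ grows by a factor of at most $1+\alpha^2\eta_k/K$. Its total growth is at most $Y_{k_0}/Y_{k'}<2$. Hence $y_k\le2Y_k$ for all $k$, and $y_k\le8M_j$ throughout stage $j$.

\paragraph{Step 4: the model trajectory is the true one.}
It suffices to check that, at each point of stage $j$, the gradient of $f$ agrees with that of \eqref{eq:model}. We know that $0\le\xi_k\le\alpha/4$ and $y_k\le8M_j$. There are three possibilities.
\begin{itemize}
\item $y_k\ge M_j$. The three cutoffs in $F_j$ equal $1$ and have zero derivative. The point lies outside the supports of the other ridges, and $\nabla P=0$ because $y_k\ge N$.
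\item $j=0$ and $y_k\le M_0/2$. All earlier angles vanish, so $\phi_k=0$, and $y_k=Y_k<8R$. Thus $y_k\le N/2$ and $\nabla F=\nabla P=-\alpha^2y_ke_1$, as in the model. This also covers a start at $r_1=0$.
\item $j=0$ and $M_0/2<y_k<M_0$. Then $M_0/2<Y_{k'}<8R$, so $N=M_0$. Also $r_k>R$, so $\ell=r$ nearby. The angular cutoff equals $1$ with zero derivative, so $(P+F_0)/K$ agrees with \eqref{eq:model} to first order. The other ridges vanish nearby.
\end{itemize}
Hence this is the trajectory of \eqref{eq:wn} on $f$. Along it, $-K\rho_k\ge\alpha^2y_k\ge\alpha^2R\Pi_k$. Finally, $F(x_k)\ge100\,\alpha^2M_j^2$ for $k_j\le k\le n_j$, so $f(x_k)\to\infty$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:line}}

Take $f(x)=\varphi(\langle x,u_1\rangle)$. Then $\tau_k=0$ and $u_k=u_1$ for all $k$. Put $r_{k+1}=r_k+\eta_kg_k$. We define a $1$-Lipschitz derivative $\varphi'$ with $\varphi'(r_k)=-g_k$.

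If $\eta_k\le4$, interpolate $\varphi'$ linearly on $[r_k,r_{k+1}]$. Its slope lies in $[0,1]$ by hypothesis. On this interval $\varphi$ falls by at most $\eta_kg_k^2\le4\min\{\eta_k,1\}g_k^2$.

If $\eta_k>4$, set
\[
\varphi'(t)=\min\{g_k,\ -g_k+(t-r_k),\ -g_{k+1}+(r_{k+1}-t)\}.
\]
This is at least the profile that rises from $-g_k$ to $g_k$ over length $2g_k$, stays at $g_k$, and returns to $-g_k$ over length $2g_k$. So $\varphi(r_{k+1})\ge\varphi(r_k)$, and $\varphi\ge\varphi(r_k)-g_k^2/2$ on the interval.

To the left of $r_1$ put $\varphi'=-g_1$. To the right of $\sup_kr_k$, if it is finite, let $\varphi'$ rise to $0$ with slope $1$ and stay there. This lowers $\varphi$ by at most $g_1^2/2$. Adding up the decreases proves the lemma. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:descent}}

Drop the index $k$, use primes for $k+1$, and let $g=\nabla f(x)$. Recall that $\beta\ge1$. The hypothesis gives
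\[
\eta\le\tfrac14,\qquad \eta r^2\le\tfrac14,\qquad \eta\|g\|\le\tfrac18,\qquad \eta|r|\|g\|\le\tfrac18 .
\]
Put $t=\eta|r|\|\tau\|/\beta\le\min\{\eta w,\frac18\}$ and $c=(1+t^2)^{-1/2}$. Then $1-c\le t^2/2$, $u'=c(u-\eta r\tau/\beta)$, and $\|u'-u\|\le t$. Expanding $x'=(r-\eta\rho)u'$ gives
\[
\langle g,x'-x\rangle=-c\eta(\rho^2+w^2)-(1-c)r\rho+c\eta^2\rho r\|\tau\|^2/\beta .
\]
The second term is at most $\frac12\eta^2w^2|r|\|g\|\le\eta w^2/16$. The third is at most $\eta^2\|g\||\rho|w\le\eta(\rho^2+w^2)/16$. Moreover,
\[
\tfrac12\|x'-x\|^2\le\tfrac12(\eta|\rho|+|r|t)^2\le\eta^2\rho^2+\eta^2r^2w^2\le\tfrac\eta4(\rho^2+w^2).
\]
Since $c-\frac1{16}-\frac1{16}-\frac14\ge\frac12$, the claim follows from Lemma \ref{lem:classical}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:anytime}}

Let $C_0=8K$. In Case 1 take $\alpha=1/2$. Since $\log(1+t)\ge t/2$ on $[0,1]$, we have $\log\Pi_k\ge S_k/(8K)$. So $\Pi_k\ge k$ for all large $k$, and hypothesis (i) of Lemma \ref{lem:ridges} holds once $R$ is large enough. That lemma gives the required loss.

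In Case 2 apply Lemma \ref{lem:line} with the constant sequence $g_k^2=\Delta/(1+4S_T)$. For the single loss, apply it with $T=\infty$ and $g_k=1/(1+S_k)$. This is allowed because $g_k-g_{k+1}=\min\{\eta_k,1\}g_kg_{k+1}\le\eta_kg_k$. Since $g_k\le2g_{k+1}$, the loss gap is at most $1+8\sum_k(g_k-g_{k+1})\le9$.

For the converse, let $z_k=1+|r_k|+|r_1|+\sqrt{2\Delta}$. By smoothness and Lemma \ref{lem:classical},
\[
\|\nabla f(x_k)\|\le z_k,\qquad f(x_k)-f^*\le z_k^2/2 .
\]
Hence $z_{k+1}\le(1+\frac1{4k})z_k$, and so $z_k\le z_1(ek)^{1/4}$. For $k\ge k_*=\lceil11z_1^4\rceil$,
\[
\eta_k\big(1+r_k^2+\|\nabla f(x_k)\|^2\big)\le2\eta_kz_k^2\le\frac{z_1^2\sqrt e}{2\sqrt k}\le\frac14 .
\]
Lemma \ref{lem:descent} now gives $\sum_{k\ge k_*}\eta_k(\rho_k^2+w_k^2)\le z_{k_*}^2$. By \eqref{eq:w},
\[
\sup_k\beta_k\le1+\sum_{k<k_*}\eta_k^2z_k^4+z_{k_*}^2 .
\]
So $\sum_{k\ge k_*}\eta_kG_k$ is bounded in terms of $z_1$ alone. For $T\ge k_*^2$ we have $\sum_{k=k_*}^T\eta_k\ge\frac18\log T$, which gives the rate. Smaller $T$ are covered by $G_1\le2\Delta(1+r_1^2)$ after enlarging $C$. \hfill$\square$

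\subsection{Proof of Theorem \ref{thm:horizon}}

For the lower bound, take $\alpha^4=\Delta/(12T)$ and $R^4=12\Delta T$. Then $\alpha^2R^2=\Delta$ and $R^2=12\alpha^2T$. The assumption on $T$ gives $\alpha\le1/2$ and $R\ge|r_1|$. Replace $\eta_k$ by $K/\alpha^2$ for $k\ge T$, which does not affect $x_1,\dots,x_T$. Now $\Pi_k\ge\max\{1,2^{k-T}\}\ge k/T$, so hypothesis (i) of Lemma \ref{lem:ridges} holds. For all $k$,
\[
\rho_k^2\ge\frac{\alpha^4R^2}{K^2}=\frac{\Delta^{3/2}}{K^2\sqrt{12T}} .
\]

For the upper bound, the assumption on $T$ says that $\eta(1+2r_1^2+2\Delta)\le1/8$. We show by induction that Lemma \ref{lem:descent} applies at every $k\le T$. If it applies before step $k$, then $\|\nabla f(x_k)\|^2\le2\Delta$ and $\eta\sum_{i<k}(\rho_i^2+w_i^2)\le2\Delta$. By Cauchy--Schwarz, $r_k^2\le2r_1^2+4\eta T\Delta$. Therefore
\[
\eta\big(1+r_k^2+\|\nabla f(x_k)\|^2\big)\le\tfrac18+4\eta^2T\Delta=\tfrac14 ,
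\]
which completes the induction. By \eqref{eq:w}, $\beta_k\le1+2\eta\Delta\le2$. Hence $\min_{k\le T}G_k\le4\Delta/(\eta T)\le23\,\Delta^{3/2}/\sqrt T$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:separate}}\label{app:separate}

Take $R^2=\max\{8K/\gamma,\ r_1^2,\ 4\Delta\}$ and $\alpha^2=\Delta/R^2$. If $\sum_k\eta_k=\infty$, hypothesis (ii) of Lemma \ref{lem:ridges} holds and gives $\rho_k^2\ge\Delta^2\Pi_k^2/(K^2R^2)$. This proves (a). It also proves (b) when $\gamma\ge T^{-1/2}$, because we may set $\eta_k=1$ for $k\ge T$.

Suppose now that $\gamma<T^{-1/2}$. We place a variant of the chain function of \citet{carmon} on the sphere. Let $n=\lceil48\sqrt T\rceil$ and $\delta=1/(100\sqrt n)$. Fix a smooth $\Phi:\mathbb R\to[0,3]$ with $0\le\Phi'\le1$, $\Phi'=1$ on $[0,1]$, and $\Phi'=0$ outside $[-1,2]$. For $z\in\mathbb R^n$, with the convention $z_0=1$, let
\[
H(z)=-\sum_{i=1}^n\psi(z_{i-1})\Phi(z_i),\qquad
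p_i=-\partial_iH=\psi(z_{i-1})\Phi'(z_i)+\psi'(z_i)\Phi(z_{i+1}),
\]
where the last term is absent for $i=n$. Then $0\le p_i\le13$, and:
\begin{itemize}
\item $p_i=0$ if $z_i\ge2$, or if both $z_{i-1}$ and $z_i$ are at most $1/2$;
\item $p_i\ge1$ if $z_{i-1}\ge1$ and $0\le z_i\le1$.
\end{itemize}
We have $|H|\le3n$ and $\|\nabla H\|\le13\sqrt n$, and $\nabla^2H$ is tridiagonal with bounded entries. So $s\mapsto\delta^2H(s/\delta)$ has value, gradient and Hessian bounded by absolute constants.

Number the coordinates of $\mathbb R^{n+1}$ from $0$ to $n$, with $v_1=e_0$ and $r_1>0$. Define
\[
f(x)=\kappa\,\psi\Big(\frac{2x^{(0)}}{r_1}\Big)\Big(1-\psi\Big(\frac{\|x\|}{4r_1}\Big)\Big)\,\delta^2H(z),\qquad z_i=\frac{x^{(i)}}{\delta x^{(0)}}\quad(1\le i\le n),
\]
with $f=0$ where a cutoff vanishes. On the support, $x^{(0)}\ge r_1/4$ and $\|x\|\le4r_1$. Hence $f\in\mathcal F_\Delta$ for some $\kappa\in(0,1]$ that depends only on $r_1$ and $\Delta$.

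Near any point with $\|x\|=r_1$ and $x^{(0)}>r_1/2$, the cutoffs equal $1$ and $f$ is scale invariant. There $\rho=0$, the scale does not move, and a step in $v$ is
\[
v^{(i)}\leftarrow v^{(i)}+\frac{\gamma\kappa\delta\,p_i}{v^{(0)}}\quad(i\ge1),\qquad
v^{(0)}\leftarrow v^{(0)}-\frac{\gamma\kappa\delta}{(v^{(0)})^2}\sum_{i=1}^np_iv^{(i)} .
\]
We claim that $v^{(0)}\in[3/4,1]$ and $v^{(i)}\in[0,20\delta]$ for $i\ge1$ at all times. These bounds keep the iterate in the region just described. Suppose they hold before a step. Each $v^{(i)}$ with $i\ge1$ increases by at most $18\gamma\delta\le18\delta$, and does not move if it is at least $2\delta$. So it stays in $[0,20\delta]$. The coordinate $v^{(0)}$ decreases by at most $\frac{16}9\cdot260\,n\delta^2<0.05$, so it stays positive. Since $\|v\|\ge1$, its square is at least $1-400n\delta^2=0.96$. This proves the claim.

Let $t_i$ be the first time at which $z_i>1/2$, with $t_0=1$. The coordinate $v^{(i+1)}$ is zero through time $t_i$, and must exceed $3\delta/8$ at time $t_{i+1}$. Thus $t_{i+1}\ge t_i+1/(48\gamma)$, and $t_n\ge1+n\sqrt T/48>T$. At each time $k\le T$ there is therefore a first $i\ge1$ with $z_i<1$, and it has $p_i\ge1$. Hence
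\[
\|\nabla f(x_k)\|\ge\frac{\kappa\delta}{r_1},\qquad G_k=r_1^2\|\nabla f(x_k)\|^2\ge\frac{\kappa^2}{10^4\,n}.
\]
Since $n\le49\sqrt T$, this proves (b). \hfill$\square$

\end{document}
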